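# On the Need for Warmup of Adaptive Gradients

Claude

*Autonomous unpublished manuscript*

## Abstract

Adam is usually run with a long learning-rate warmup, although the variance of its update is bounded from the first step. We prove that Adam can create the need for warmup by itself, with fixed curvature and stationary noise, and we determine when it does. For symmetric i.i.d. gradient noise in high dimension, we find the sharp critical learning rate as a function of time. If the noise has a mean, this rate is asymptotically inversely proportional to the mean magnitude of the momentum-free update. We then determine, up to constants, the best worst-case convergence rate for every warmup length, in the regime where curvature limits the step size. The price of omitting warmup stays bounded if and only if the noise has finite variance. For tail index $2/3<\alpha<2$ and second-moment decay $\beta$, the price is of order $(1-\beta)^{1/2-1/\alpha}$. A warmup of order $1/(1-\beta)$ steps is necessary and sufficient to remove it.

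## 1 Introduction

Adam (Kingma and Ba, 2015) is the standard optimizer for large neural networks, and its learning rate is commonly raised over thousands of initial steps. L. Liu et al. (2020) attributed the need for this *warmup* to the large early variance of the preconditioner. Zhang and Liu (2021) computed the law of the update for i.i.d. Gaussian gradients. Its variance is constant, and the variance of its magnitude increases to a finite limit, so they left the cause of warmup as an open problem. They also observed that their law fits convolutional networks but not a transformer, whose histograms show peaks like those produced by Cauchy noise.

This work connects the open problem with that observation. The variance measures how the update responds to noise. Stability depends on how its mean responds to a signal, which we call the *gain*. Under heavy tails, the second-moment estimate grows until its memory is full, and the gain falls meanwhile. A learning rate suited to the late gain is then unstable at the early gain.

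The contributions are as follows. (1) We determine the gain and relate it to the distribution of the update. We prove that Adam in high dimension is momentum SGD with the learning rate multiplied by the gain (*Sections 3–4*). (2) We find the critical learning-rate curve on a fixed quadratic, with its sharp constant (*Section 5*). (3) We prove matching upper and lower bounds on smooth nonconvex losses for every warmup length (*Section 6*). All results allow momentum and exponential averaging.

## 2 Related works

**Adaptive gradient methods.** Let $\mu$ and $\beta$ be the two decay parameters of Adam. For $s\le t$ put

$$
N_t=\sum_{j=0}^{t-1}\beta^j,\qquad b_{t,s}=\frac{\beta^{t-s}}{N_t},\qquad a_{t,s}=\frac{\mu^{t-s}}{\sum_{j=0}^{t-1}\mu^j}.
$$

With bias correction and no numerical offset, the algorithm is

$$
|x|_t^2=\sum_{s\le t}b_{t,s}x_s^2,\qquad U_t(x)=\frac{\sum_{s\le t}a_{t,s}x_s}{|x|_t},
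$$

$$
u_{t,i}=U_t(g_{1,i},\dots,g_{t,i}),\qquad \theta_t=\theta_{t-1}-\lambda_tu_t .
$$

Here $g_t\in\mathbb R^d$ is the stochastic gradient and $\lambda_t\ge0$ is a deterministic schedule. For $\mu=0$ and $\beta=1$, $-u_t$ is the update $\Delta\theta$ of Zhang and Liu.

Malladi et al. (2022) approximate noise-dominated Adam using the variance of the noise. Cohen et al. (2022) identified the stability constant $2(1+\mu)/(1-\mu)$ for a frozen preconditioner. Both ideas reappear below, for a preconditioner that is random, changes in time and need not concentrate. Evidence for heavy-tailed gradient noise is given by Şimşekli et al. (2019) and J. Zhang et al. (2020).

**Explanations of warmup.** Gilmer et al. (2022) and Kalra and Barkeshli (2024) relate warmup to large initial sharpness or preconditioned sharpness. Y. Liu et al. (2025), Alimisis et al. (2025) and Riabinin et al. (2026) prove guarantees for increasing schedules when the curvature bound depends on the loss. The first two also prove lower bounds for gradient descent without warmup. These advantages vanish under a uniform curvature bound, which is our setting.

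The closest work in spirit is Ma and Yarats (2021). They simulate Adam on Gaussian noise and find a transient of about 40 steps in the update magnitude. They recommend a much longer warmup of $2/(1-\beta)$ steps on heuristic grounds, and ask why such lengths are needed. Corollary 3 gives an answer.

## 3 Notation and Preliminaries

We keep the i.i.d. noise model of Zhang and Liu, drop Gaussianity, and add a loss:

$$
g_t=\nabla\ell(\theta_{t-1})+\xi_t .
$$

The entries $\xi_{t,i}$ are independent copies of a variable $X$ whose density $f$ is even, Lipschitz and largest at $0$. No moment is assumed, and $\sigma^2=\mathbb EX^2$ may be infinite.

Throughout, $0\le\mu<1$ and $\max(\mu,\frac12)\le\beta\le1$. The memory length is $N=1/(1-\beta)\in[2,\infty]$. Then $N_t\asymp\min(t,N)$ and $N_t/N_s\le1+t-s$ for $s\le t$. Constants $c,C$ depend only on $\mu$, and $c_f,C_f$ may also depend on $f$. We write $\|Z\|_2=(\mathbb E\|Z\|^2)^{1/2}$.

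The losses have the form $\ell(\theta)=\phi(W\theta)$, where $W$ has columns $w_i$ and

$$
\nabla\phi\text{ is }L\text{-Lipschitz},\quad \|\nabla\phi\|\le G,\quad \|W\|_{\rm op}\le1,\quad \sum_i\|w_i\|^2\le r,\quad \|w_i\|\le\delta, \tag{1}
$$

with $G,r\ge1$. Thus $r$ is an effective rank, and small $\delta$ means that the curved directions are spread over many parameters. The basic example is $W=d^{-1/2}(1,\dots,1)$, with $r=1$ and $\delta=d^{-1/2}$.

Let $X_1,X_2,\dots$ be independent copies of $X$, and let $R_t=|(X_1,\dots,X_t)|_t$. Define

$$
K_{1,1}=2f(0),\qquad K_{t,s}=\mathbb E\,\partial_sU_t(X_1,\dots,X_t)\quad(t\ge2).
$$

The **gain** is $\kappa_t=\sum_sK_{t,s}$. We also use

$$
k_{t,s}=K_{t,s}/\kappa_t,\qquad \rho_t=\mathbb ER_t^{-1},\qquad M_t=\mathbb E[|X_t|/R_t],\qquad h_t=L\lambda_t\kappa_t .
$$

Here $M_t$ is the mean magnitude of the momentum-free update, and $h_t$ is the effective step in units of $1/L$.

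In the inner product belonging to $|\cdot|_t$, the value $U_t(x)$ is the product of $x/|x|_t$ with a fixed vector. The norm $B$ of this vector satisfies

$$
B^2=\sum_s\frac{a_{t,s}^2}{b_{t,s}}\le\frac{t}{1-\mu},\qquad |\partial_sU_t(x)|\le\frac{B\sqrt{b_{t,s}}}{|x|_t}. \tag{2}
$$

### 3.1 Effect of the Averaging Weights

Two comparisons take the place of an exact distribution. The first is the majorization argument of Marshall and Proschan (1965). The $j$ largest weights $b_{t,s}$ sum to $N_j/N_t$, which decreases in $t$. The weights at time $t+1$ are therefore a convex combination of permutations of those at time $t$, padded with a zero. By Jensen's inequality, $\mathbb ER_t^{-p}$ is non-increasing in $t$ for $p>0$. The area of an ellipse gives $\mathbb P(R_2\le y)\le7f(0)^2y^2$, and hence

$$
\rho_t\le\rho_2\le6f(0),\qquad \mathbb ER_t^{-3/2}\le C_f\qquad(t\ge2). \tag{3}
$$

For the second, let $j\le s$ and $p\in\{2,3\}$. Exchanging $X_j$ and $X_s$ lowers $R_t^2$ by $(b_{t,s}-b_{t,j})(X_s^2-X_j^2)$. Averaging over the exchange gives $\mathbb E[X_s^2R_t^{-p}]\le\mathbb E[X_j^2R_t^{-p}]$. Multiply by $b_{t,j}$ and use $\sum_{j\le s}b_{t,j}=b_{t,s}N_s$ to obtain

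$$
\mathbb E[b_{t,s}X_s^2R_t^{-p}]\le\mathbb E[R_t^{2-p}]/N_s. \tag{4}
$$

In particular, the momentum-free update has variance at most $1$ for every noise law.

**Proposition 1.** *For $t\ge2$ we have $\rho_t/3\le\kappa_t\le\rho_t$ and $\rho_t-\kappa_t\le C\rho_t/N_t$. For all $s\le t$,*

$$
\kappa_t\le3\kappa_s,\qquad 0\le k_{t,s}\le3\mu^{t-s},\qquad k_{t,t}\ge k_0:=\frac{1-\mu}3, \tag{5}
$$

*and*

$$
\sum_{s\le t}\big|k_{t,s}-(1-\mu)\mu^{t-s}\big|\le C/N_t. \tag{6}
$$

*Proof.* The case $t=1$ is immediate. For $t\ge2$, differentiate $U_t$. The cross terms have mean zero by symmetry, so

$$
K_{t,s}=a_{t,s}(\rho_t-q_s),\qquad q_s=\mathbb E[b_{t,s}X_s^2R_t^{-3}].
$$

Here $\sum_sq_s=\rho_t$, and $q_s\le\rho_t/N_s$ by (4). Since $N_t\ge3/2$,

$$
\rho_t-\kappa_t=\sum_sa_{t,s}q_s\le a_{t,t-1}\rho_t+(a_{t,t}-a_{t,t-1})q_t\le\tfrac23\rho_t .
$$

Together with $q_t\le2\rho_t/3$, (3) and the monotonicity of $\rho_t$, this proves (5). Next,

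$$
\sum_sa_{t,s}q_s\le\frac{\rho_t}{N_t}\sum_{j\ge0}(1+j)\mu^j .
$$

This gives $\rho_t-\kappa_t\le C\rho_t/N_t$ and $\sum_s|k_{t,s}-a_{t,s}|\le C/N_t$. Finally, $\sum_s|a_{t,s}-(1-\mu)\mu^{t-s}|=\mu^t\le C/N_t$. $\square$

## 4 The Gain of the Update

### 4.1 Gain and Update Distribution

Put $\mathcal L(y)=\mathbb Ee^{-yX^2}$ and $P_t(y)=\prod_{j=0}^{t-1}\mathcal L(\beta^jy)$. For $t\ge2$, the identity $x^{-1/2}=\pi^{-1/2}\int_0^\infty y^{-1/2}e^{-xy}dy$ gives

$$
\rho_t=\sqrt{N_t/\pi}\int_0^\infty y^{-1/2}P_t(y)\,dy,\qquad \frac{M_t}{\rho_t}=\int\psi\,d\nu_t. \tag{7}
$$

Here $\nu_t$ is the probability measure with density proportional to $y^{-1/2}P_t(y)$. The function $\psi(y)=\mathbb E[|X|e^{-yX^2}]/\mathcal L(y)$ decreases from $\mathbb E|X|$.

The density of $\nu_{t+1}$ with respect to $\nu_t$ is decreasing. By Chebyshev's association inequality, $M_t/\rho_t$ is therefore non-decreasing. Also $M_2\ge1/2$, because $|X_2|\ge R_2$ with probability $1/2$. With (3),

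$$
\frac1{12f(0)}\le\frac{M_t}{\rho_t}\le\mathbb E|X| .
$$

For fixed $y>0$,

$$
\nu_t([y,\infty))\le\frac1{\nu_2([0,y/2])}\prod_{j=2}^{t-1}\frac{\mathcal L(\beta^jy)}{\mathcal L(\beta^jy/2)}.
$$

The prefactor is bounded uniformly in $\beta$. Each factor in the product is at most $1$, and those with $\beta^j\ge1/2$ are bounded away from $1$. Thus $\nu_t$ concentrates at $0$ as $N_t\to\infty$, and $M_t/\rho_t\to\mathbb E|X|$.

The largest weight in $R_t^2$ is $1/N_t$. By truncation and Chebyshev's inequality, $R_t^2\to\sigma^2$ in probability as $N_t\to\infty$, also when $\sigma=\infty$. The variables $R_t^{-1}$ are uniformly integrable by (3), so $\rho_t\to1/\sigma$. Jensen's inequality gives $\rho_t\ge1/\sigma$.

Now suppose that $X$ has *tail index* $\alpha\in(0,2)$, meaning $\mathbb P(|X|>x)\sim Ax^{-\alpha}$. Then $1-\mathcal L(y)\sim A'y^{\alpha/2}$ as $y\to0$, where $A'=A\Gamma(1-\alpha/2)$ (Feller, 1971, XIII.5). Put $s_t=\sum_{j=0}^{t-1}\beta^{j\alpha/2}\asymp N_t$. We have

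$$
e^{-C_fs_ty^{\alpha/2}}\le P_t(y)\le e^{-c_fs_ty^{\alpha/2}}\quad(y\le1),\qquad P_t(y)\le P_2(y)e^{-c_f(s_t-2)}\quad(y>1).
$$

Hence $\rho_t\asymp N_t^{1/2}s_t^{-1/\alpha}$. Substitute $y=x^2s_t^{-2/\alpha}$ in (7). As $N_t\to\infty$, dominated convergence gives

$$
\rho_t\sim c_\alpha N_t^{1/2}s_t^{-1/\alpha},\qquad c_\alpha=\frac2{\sqrt\pi}\int_0^\infty e^{-A'x^\alpha}dx .
$$

Proposition 1 transfers these statements from $\rho_t$ to $\kappa_t$. For $t=1$ we use $M_1=1$ and $\sigma\ge\mathbb E|X|\ge1/(4f(0))$. We have proved the following.

**Theorem 1.** *For all $t$,*

$$
\frac{M_t}{3\,\mathbb E|X|}\le\kappa_t\le12f(0)M_t,\qquad \kappa_t\ge\frac1{3\sigma}.
$$

*As $N_t\to\infty$, we have $\kappa_t\to1/\sigma$, and $\kappa_t\sim M_t/\mathbb E|X|$ if $\mathbb E|X|<\infty$. For tail index $\alpha<2$, put $\gamma=1/\alpha-1/2$. Then $\kappa_t\asymp\min(t,N)^{-\gamma}$ uniformly in $t$ and $\beta$, and $\kappa_t\sim c_\alpha N_t^{1/2}s_t^{-1/\alpha}$ as $N_t\to\infty$.*

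### 4.2 Gain along a Training Trajectory

The gain was defined from pure noise. We now show that it governs training, where the gradient depends on all earlier noise. Write $z_t=W\theta_t$ and $p_t=\nabla\phi(z_{t-1})$. Let $\xi^i$ be the noise history of coordinate $i$, and let $R_{t,i}=|\xi^i|_t$. Define

$$
\zeta_{t,s}=a_{t,s}\sum_iw_i\frac{\xi_{s,i}}{R_{t,i}},\qquad \zeta_t=\sum_{s\le t}\zeta_{t,s}=\sum_iw_iU_t(\xi^i).
$$

**Proposition 2.** *Assume (1) and $G\delta\le1$. For every schedule and every $t\le T$,*

$$
z_t=z_{t-1}-\lambda_t\kappa_tW\sum_{s\le t}k_{t,s}\nabla\ell(\theta_{s-1})-\lambda_t(\zeta_t+e_t), \tag{8}
$$

*where*

$$
\|\zeta_{t,s}\|_2\le C\sqrt r\,\mu^{(t-s)/4},\qquad \|\zeta_t\|_2\le C\sqrt r,\qquad \|e_t\|_2\le\varepsilon:=C_fTrG^{3/2}\delta^{1/2}.
$$

We take $C_f\ge1$, so that $\varepsilon\le1$ implies $G\delta\le1$.

*Proof.* The summands of $\zeta_{t,s}$ are independent and centered. With $j=t-s$, (4) gives

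$$
\|\zeta_{t,s}\|_2^2\le r\mu^{2j}\beta^{-j}N_t/N_s\le r(1+j)\mu^j .
$$

This proves the bounds on $\zeta$. To bound $e_t$, note that $g_{s,i}=\xi_{s,i}+\langle w_i,p_s\rangle$. The shift is at most $\eta_i:=G\|w_i\|\le G\delta$ in modulus. Zero columns can be ignored.

For $t=1$, the vector $p_1$ is deterministic. The differences $\operatorname{sgn}g_{1,i}-\operatorname{sgn}\xi_{1,i}$ are independent, with means $2f(0)\langle w_i,p_1\rangle+O_f(\eta_i^2)$ and variances $O_f(\eta_i)$. Hence $\|e_1\|_2\le C_f(rG^2\delta+\sqrt{rG\delta})$, which suffices.

For $t\ge2$ we bound the error uniformly in $p_1,\dots,p_t$. In a Euclidean space, the first-order Taylor remainder of $x\mapsto x/|x|$ at an increment $v$ is at most $C|v|^2/|x|^2$. This follows from the second derivative when $|v|\le|x|/2$, and from the triangle inequality otherwise. Put

$$
I_i=\mathbf 1\{R_{t,i}>\eta_i\},\qquad J_i=\min(1,\eta_i^2/R_{t,i}^2),\qquad \Gamma_s=\sum_iI_i\,\partial_sU_t(\xi^i)\,w_iw_i^\top .
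$$

Expand $U_t$ where $I_i=1$, and use $|U_t|\le B$ elsewhere. This gives

$$
\|e_t\|\le CB\sum_i\|w_i\|J_i+G\sum_s\|\Gamma_s-K_{t,s}WW^\top\|_F .
$$

The right side depends only on the noise. By (3), $\mathbb EJ_i^2\le\mathbb EJ_i\le C_f\eta_i^{3/2}$. The mean and the standard deviation of $\sum_i\|w_i\|J_i$ are therefore at most $C_frG\sqrt{G\delta}$.

Also by (3), $\mathbb E[(1-I_i)R_{t,i}^{-1}]\le C_f\eta_i^{1/2}$ and $\mathbb E[I_iR_{t,i}^{-2}]\le C_f\eta_i^{-1/2}$. With (2), these bound the bias and the variance of $\Gamma_s$. In Frobenius norm,

$$
\|\Gamma_s-K_{t,s}WW^\top\|_2\le C_fB\sqrt{b_{t,s}}\,\big(r\sqrt{G\delta}+\sqrt r\,\delta^{3/4}\big).
$$

Now use $B\le C\sqrt t$ and $\sum_s\sqrt{b_{t,s}}\le\sqrt t$. $\square$

## 5 The Critical Learning Rate

Consider a fixed quadratic, started at its minimum:

$$
\ell(\theta)=\frac L2z^2,\qquad z=d^{-1/2}\sum_i\theta_i,\qquad \theta_0=0. \tag{9}
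$$

We show that its stability boundary is the curve

$$
\lambda_t^*=\frac{2(1+\mu)}{(1-\mu)L\kappa_t}.
$$

Fix $\tau\in(0,1)$, and let $D$ be a large constant depending on $\mu,f,\tau$. Assume

$$
T\ge2,\qquad N\ge D,\qquad G\ge G_0:=D\sqrt T/\kappa_T,\qquad d\ge DT^{12}G^6. \tag{10}
$$

Apply Proposition 2 to the loss whose derivative is $Lz$ clipped to $[-G,G]$. Then $\varepsilon\le C_fD^{-1/4}T^{-2}$. With the errors $e_t$ of that run, define

$$
y_0=0,\qquad y_t=y_{t-1}-h_t\sum_sk_{t,s}y_{s-1}-\lambda_t(\zeta_t+e_t). \tag{11}
$$

The quadratic run, the clipped run and $y_t$ agree up to and including their first exit from $[-G/L,G/L]$. Since $\|\nabla\ell\|=L|z|$, it suffices to study $L|y_t|$.

### 5.1 Below the Curve

Let $\lambda_t=(1-\tau)\lambda_t^*$, so that $h_t=h$ is constant. Rewrite (11) as

$$
y_t=y_{t-1}-h(1-\mu)\sum_s\mu^{t-s}y_{s-1}+F_t .
$$

The impulse response of this recursion has generating function

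$$
\frac{1-\mu x}{1-(1+\mu-h(1-\mu))x+\mu x^2}.
$$

Since $|1+\mu-h(1-\mu)|<1+\mu$, there is no pole in the closed unit disc. The absolute values of the coefficients thus have a finite sum $\Sigma$.

Put $Y_t=\max_{s\le t}\|y_s\|_2$. By (5) and (6),

$$
Y_T\le\Sigma\max_{t\le T}\|F_t\|_2,\qquad \|F_t\|_2\le\frac{CY_{t-1}}{N_t}+\frac C{L\kappa_T}.
$$

For large $D$ there is $t_0=t_0(\mu,\tau)$ such that $C\Sigma/N_t\le1/2$ for $t>t_0$. For $t\le t_0$, iterating (11) gives $Y_t\le C'/(L\kappa_T)$. Hence $Y_T\le Y_T/2+C''/(L\kappa_T)$, where $C',C''$ depend only on $\mu,\tau$. Chebyshev's inequality and a union bound give $\max_{t\le T}L|y_t|\le G_0$ with probability at least $0.9$.

### 5.2 Above the Curve

Suppose $\lambda_t\ge(1+\tau)\lambda_t^*$ for $m\le t\le n$, where

$$
n\le T,\qquad N_m\ge D,\qquad n-m\ge D\log(GT). \tag{12}
$$

The other learning rates are arbitrary. Let $\Psi_{t,j}$ solve the homogeneous version of (11), with value $1$ at time $j$ and $0$ before. Then

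$$
y_n=-\sum_{j\le n}\Psi_{n,j}\lambda_j(\zeta_j+e_j).
$$

We first show that $\Psi_{n,m}$ is large. Put $\chi=(1-\mu)/(1+\mu)$ and $x_t=(-1)^{t-m}\Psi_{t,m}$. Let $v_m=0$ and $v_t=(1-\mu)x_{t-1}-\mu v_{t-1}$. By (6), for $m<t\le n$,

$$
x_t\ge-x_{t-1}+h_t\Big(v_t-\frac C{N_m}\max_{s<t}|x_s|\Big).
$$

Suppose inductively that $0<x_m\le\dots\le x_{t-1}$ and $v_{t-1}\le\chi x_{t-1}$. Then $v_t\ge\chi x_{t-1}$. Since $h_t\chi\ge2(1+\tau)$ and $D$ is large,

$$
x_t\ge\Big[2(1+\tau)\Big(1-\frac C{\chi N_m}\Big)-1\Big]\frac{v_t}\chi\ge(1+\tau)\frac{v_t}\chi\ge(1+\tau)x_{t-1}.
$$

This closes the induction. As $\kappa_m\le6f(0)$, we obtain

$$
\Lambda:=\max_{j\le n}|\Psi_{n,j}|\lambda_j\ge\frac{(1+\tau)^{n-m}}{3Lf(0)}.
$$

Next we show that the noise terms are unlikely to cancel. Put $c_t=\Psi_{n,t}\lambda_t/\Lambda$, and choose $j$ with $|c_j|=1$. Then

$$
Z:=\sum_{t\le n}c_t\zeta_t=d^{-1/2}\sum_{i,s}\xi_{s,i}Q_{s,i},\qquad Q_{s,i}=\sum_{t=s}^n\frac{c_ta_{t,s}}{R_{t,i}},
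$$

with $Q_{n+1,i}=0$. Given all magnitudes $|\xi_{s,i}|$, this is a sum with independent random signs. Moreover,

$$
Q_{j,i}-\mu Q_{j+1,i}=c_ja_{j,j}/R_{j,i}.
$$

Call $i$ good if $|\xi_{j+1,i}|\ge|\xi_{j,i}|=\max_{s\le j}|\xi_{s,i}|$. For good $i$, both magnitudes are at least $R_{j,i}$. One of the two corresponding terms of $Z$ then has modulus at least $a=(1-\mu)/(2\sqrt d)$. Each $i$ is good with probability $1/(j(j+1))$. Outside an event of probability $8T^2/d$, there are at least $d/(4T^2)$ good coordinates.

We use the inequality of Erdős (1945): a random-sign sum with $J$ coefficients of modulus at least $a$ lies in a given open interval of length $2a$ with probability at most $J^{-1/2}$. It follows that

$$
\mathbb P(|Z|\le x)\le CT(x+d^{-1/2}).
$$

If $L|y_n|\le G$, then $|Z|\le G/(L\Lambda)+\sum_t|e_t|$. The last sum exceeds $20T\varepsilon$ with probability at most $0.05$. For large $D$, therefore,

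$$
\mathbb P(L|y_n|\le G)\le0.05+CT\Big(\frac G{L\Lambda}+20T\varepsilon+d^{-1/2}\Big)\le0.1 .
$$

This completes the proof of the first main result.

**Theorem 2.** *For every $\tau\in(0,1)$ there is $D=D(\mu,f,\tau)$ such that, under (10), each of the following holds for Adam on (9) with probability at least $0.9$.*

1. *If $\lambda_t=(1-\tau)\lambda_t^*$ for all $t$, then $\max_{t\le T}\|\nabla\ell(\theta_t)\|\le G_0$.*
2. *If $\lambda_t\ge(1+\tau)\lambda_t^*$ on a window $[m,n]$ satisfying (12), then $\max_{t\le T}\|\nabla\ell(\theta_t)\|>G$.*

The level $G_0$ does not depend on $d$, whereas $G$ can be a power of $d$. Adam's normalization does not stop the spike, because the signal in each coordinate stays far below the noise. Theorem 1 gives the shape of the curve.

**Corollary 1.** *As $N_t\to\infty$, we have $\lambda_t^*/\lambda_1^*\to2f(0)\sigma$. If $\mathbb E|X|<\infty$, then*

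$$
\lambda_t^*\sim\frac{2(1+\mu)}{(1-\mu)L}\cdot\frac{\mathbb E|X|}{M_t}.
$$

*For tail index $\alpha<2$ and $\beta<1$, the curve is asymptotic to a time-independent multiple of*

$$
\frac{(1-\beta^{\alpha t/2})^{1/\alpha}}{(1-\beta^t)^{1/2}}.
$$

For Gaussian noise, $2f(0)\sigma\approx0.80$, so the curve ends below where it starts. For standard Cauchy noise, $1/\kappa_t\sim2\sqrt{N\tanh(t/(4N))}$. At $\beta=0.999$ this formula gives a roughly fortyfold rise over a few thousand steps.

When $\beta=1$, the momentum-free update has variance exactly $1$, so

$$
M_t^2=1-\operatorname{Var}|\Delta\theta| .
$$

For integrable noise, the variance of the magnitude studied by Zhang and Liu thus determines the asymptotic warmup curve.

## 6 What is the price of skipping warmup?

A schedule might accept an early spike in exchange for faster progress later. We now show that, in the worst case, this trade gains at most a constant factor.

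Fix $T$ and $H\ge8T$. Consider all losses (1) with $\theta_0=0$, $\ell(0)-\inf\ell\le\Delta$ and $G=\sqrt{L\Delta}$. Say that a run *succeeds at accuracy $q$* if

$$
\min_{t<T}\|\nabla\ell(\theta_t)\|^2\le qL\Delta,\qquad \max_{t\le T}\ell(\theta_t)-\inf\ell\le H\Delta .
$$

A schedule has *warmup length at most $T_0$* if it is non-increasing from step $T_0$ onward. Its earlier values are arbitrary. Let $\mathcal E(T_0)$ be the infimum of those $q$ for which some such schedule succeeds with probability at least $1/2$ on every loss in the class. Thus $T_0=1$ means no warmup, and $T_0=T$ allows all schedules.

For a large enough $C$, we assume

$$
G\kappa_T\ge CH\sqrt r\,T^{5/2},\qquad \varepsilon\le1,\qquad \delta\ge d^{-1/2}. \tag{13}
$$

The first condition makes curvature the limit on the step size. The second makes noise dominate each single coordinate. For finite-variance or power-law noise, all three can be met with $d$ polynomial in $T,H,r$. The answer will be expressed through

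$$
S=S(T_0)=T_0+\sum_{t=T_0+1}^T\frac{\kappa_t}{\kappa_{T_0}},\qquad T_0\le S\le3T .
$$

### 6.1 Which schedules are safe?

**Proposition 3.** *There is $c_1=c_1(\mu)\in(0,1]$ with the following property. If (1) holds, $\varepsilon\le1$, and $h_t\le c_1$ for all $t\le T$, then*

$$
\mathbb E\ell(\theta_T)+\frac1{2L}\sum_{t\le T}h_t\,\mathbb E\|\nabla\ell(\theta_{t-1})\|^2\le\ell(\theta_0)+CLr\sum_{t\le T}\lambda_t^2+G\varepsilon\sum_{t\le T}\lambda_t .
$$

*Proof.* Put $x_t=\nabla\ell(\theta_{t-1})=W^\top p_t$ and $\bar x_t=\sum_sk_{t,s}x_s$. Let $V_t=z_t-z_{t-1}$ and $\mathcal V=\sum_t\|V_t\|_2^2$. Smoothness and (8) give

$$
\phi(z_t)-\phi(z_{t-1})\le-\frac{h_t}{2L}\big(\|x_t\|^2+\|\bar x_t\|^2-\|x_t-\bar x_t\|^2\big)-\lambda_t\langle p_t,\zeta_t+e_t\rangle+\frac L2\|V_t\|^2 .
$$

We have $\|x_t-x_s\|\le\|p_t-p_s\|\le L\sum_{j=s}^{t-1}\|V_j\|$. By (5), $\|x_t-\bar x_t\|\le CL\sum_{j<t}\mu^{t-j}\|V_j\|$. Therefore $\sum_t\|x_t-\bar x_t\|_2^2\le CL^2\mathcal V$.

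The vector $p_s$ depends only on the noise before step $s$, and $\zeta_{t,s}$ is odd in $\xi_s$. Thus $\mathbb E\langle p_s,\zeta_{t,s}\rangle=0$, and

$$
|\mathbb E\langle p_t,\zeta_t\rangle|=\Big|\sum_s\mathbb E\langle p_t-p_s,\zeta_{t,s}\rangle\Big|\le CL\sqrt r\sum_{j<t}\mu^{(t-j)/4}\|V_j\|_2 .
$$

After multiplication by $\lambda_t$, these terms sum to at most $CL(r\sum_t\lambda_t^2+\mathcal V)$. The terms with $e_t$ contribute at most $G\varepsilon\sum_t\lambda_t$. Finally,

$$
\mathcal V\le\frac2{L^2}\sum_th_t^2\|\bar x_t\|_2^2+Cr\sum_t\lambda_t^2 .
$$

For small $c_1$, the negative terms in $\|\bar x_t\|^2$ absorb the contribution of the first sum. $\square$

For such a schedule, $\lambda_t\le3/(L\kappa_T)$. Under (13), the two error terms in Proposition 3 then total at most $\Delta$. Applying the proposition at every horizon gives

$$
\mathbb E\ell(\theta_t)-\inf\ell\le2\Delta\quad(t\le T),\qquad \mathbb E\min_{t<T}\|\nabla\ell(\theta_t)\|^2\le\frac{4L\Delta}{\sum_th_t}.
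$$

By Markov's inequality and $H\ge8T$, the schedule succeeds with probability at least $1/2$ at accuracy

$$
q=16\Big/\sum_th_t. \tag{14}
$$

The choice $\lambda_t=c_1/(3L\kappa_{\min(t,T_0)})$ has $h_t\le c_1$ and $\sum_th_t=c_1S/3$. Hence $\mathcal E(T_0)\le C/S$.

### 6.2 Can an unsafe schedule do better?

Fix any schedule with warmup length at most $T_0$. We build a loss on which it fails. As in Cartis et al. (2010), we prescribe slopes along the intended trajectory and interpolate. The additional point is that one oversized step can raise the loss by enough to cancel all later progress.

Take $W=d^{-1/2}(1,\dots,1)$. Measure $z$ in units of $G/L$ and $\phi$ in units of $\Delta$. Then (8) reads

$$
z_t=z_{t-1}-h_t\sum_sk_{t,s}\phi'(z_{s-1})-h_t\omega_t,\qquad \omega_t=\frac{\zeta_t+e_t}{G\kappa_t}.
$$

We need $\phi(0)=0$, $\phi\ge-1$, and a 1-Lipschitz derivative bounded by $1$.

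Put $h_*=36/k_0$. Small constants $c_0,Y\le1/2$ and a large constant $C_1\ge h_*$ will be chosen depending only on $\mu$. There are three cases.

- **(A)** Some $h_t$ exceeds $C_1H$. Let $n$ be the first such step, and put $y=c_0Y/\sqrt T$.
- **(B)** All $h_t\le C_1H$, and $h_{T_0}>h_*$. Put $n=T_0$ and $y=c_0Y/\sqrt S$.
- **(C)** All $h_t\le C_1H$, and $h_{T_0}\le h_*$. Put $y=c_0Y/\sqrt S$.

*Slopes.* In case (C), let $y_t=y$ for all $t$. Otherwise let $y_n=Y$ and $y_t=y$ for $t>n$. For $t<n$, define backwards

$$
y_t=\max\Big\{y,\frac{y_{t+1}}{1+k_0\hat h_t/4}\Big\},\qquad \hat h_t=\min(h_t,1)\mathbf 1\{h_t\ge1/T\}.
$$

The intended step lengths and positions are

$$
l_t=h_t\sum_sk_{t,s}y_s\ge k_0h_ty_t,\qquad x_0=0,\qquad x_t=x_{t-1}+l_t .
$$

*Interpolation.* Put $\varrho=k_0y/(4T)$. On $[x_{t-1},x_t]$, define $\phi'$ according to the size of the step.

- *Tiny*, $h_t<1/T$. Set $\phi'=-y_t$, which equals $-y_{t+1}$.
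- *Short*, $1/T\le h_t\le h_*$. Set $\phi'=-y_t$ on the first piece of length $\varrho$ and $\phi'=-y_{t+1}$ on the last. Interpolate linearly between them. This is 1-Lipschitz, since $l_t\ge4\varrho$ and $|y_{t+1}-y_t|\le l_t/4$.
- *Long*, $h_t>h_*$. Use the same end pieces. Between them, raise $\phi'$ at unit rate to $2y_t$, hold it there, and lower it at unit rate.

On a long step, $l_t\ge36y_t$ and $y_{t+1}\le2y_t$. The part outside the plateau has length at most $9y_t$, and $\phi'\ge-2y_t$ there. Across the step, $\phi$ therefore rises by at least

$$
2y_tl_t-36y_t^2\ge y_tl_t .
$$

Within the step it falls at most $18Y^2$ below its starting value.

To the left of $0$, set $\phi'=-y_1$. In cases (B) and (C), keep $\phi'=-y$ for a length $\varrho$ after $x_T$, then raise it at unit rate to $0$. In case (A), stop the construction at $x_{n-1}$, keep $\phi'=-Y$ for a length $\varrho$, then raise it at unit rate to $+Y$. It is constant afterwards. In all cases $|\phi'|\le2Y\le1$.

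*The loss is bounded below.* In cases (A) and (B), the $y_t$ are non-decreasing up to time $n$. A tiny or short step $t<n$ thus lowers $\phi$ by at most $2h_ty_t^2$. Tiny steps contribute at most $2Y^2$ in total. Short steps with $y_t=y$ contribute at most $2h_*ny^2\le2h_*Y^2$. The other short steps satisfy

$$
h_ty_t^2\le\frac{2h_*}{k_0}(y_{t+1}^2-y_t^2),
$$

so their sum telescopes. The total decrease before step $n$ is at most $CY^2$.

In case (B), step $n$ raises $\phi$ by at least $k_0h_nY^2$. For $t>n$, the schedule is non-increasing, so $h_t\le h_n\kappa_t/\kappa_n\le3h_n$. By (5), $l_t\le h_t(y+CY\mu^{t-n})$. The later steps lower $\phi$ by at most

$$
y\sum_{t>n}l_t\le h_n(y^2S+CyY)\le h_nY^2(c_0^2+Cc_0).
$$

For small $c_0$, this is at most the rise at step $n$.

In case (C), $h_t\le h_*\kappa_t/\kappa_{T_0}$ for $t>T_0$. All tiny and short steps together lower $\phi$ by at most $h_*y^2S\le h_*Y^2$.

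In every case $\phi\ge-CY^2$, and we choose $Y$ so that $\phi\ge-1$.

*Adam follows the intended path.* We have $\varrho\ge cT^{-3/2}$. By Proposition 2, (13) and Markov's inequality,

$$
C_1H\sum_{t\le T}|\omega_t|\le\varrho
$$

with probability at least $0.9$. By construction, $\phi'=-y_t$ on $[x_{t-1}-\varrho,x_{t-1}+\varrho]$, for $t\le n$ in case (A) and for $t\le T$ otherwise. On the event above, induction gives

$$
z_{t-1}=x_{t-1}-\sum_{s<t}h_s\omega_s,\qquad \phi'(z_{t-1})=-y_t
$$

for these $t$.

In cases (B) and (C), it follows that $\|\nabla\ell(\theta_t)\|^2\ge c_0^2Y^2L\Delta/S$ for all $t<T$.

In case (A), $|\omega_n|\le\varrho\le k_0Y/4$, so $z_n\ge x_{n-1}+k_0YC_1H/2$. Hence

$$
\phi(z_n)-\inf\phi\ge Y^2(k_0C_1H/2-3)>H
$$

for large $C_1$, and the run fails at every accuracy.

This gives the second main result.

**Theorem 3.** *Assume (13). For every noise law of Section 3 and every warmup length $1\le T_0\le T$,*

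$$
\frac c{S(T_0)}\le\mathcal E(T_0)\le\frac C{S(T_0)},\qquad S(T_0)=T_0+\sum_{t=T_0+1}^T\frac{\kappa_t}{\kappa_{T_0}}.
$$

*The constants depend only on $\mu$.*

In particular, $\mathcal E(T)\asymp1/T$. The price of omitting warmup is

$$
\frac{\mathcal E(1)}{\mathcal E(T)}\asymp\frac{T\kappa_1}{\sum_{t\le T}\kappa_t}.
$$

Put $N_*=\min(T,N)$. By Theorem 1, the right side is at most $6f(0)\sigma$, and it tends to $2f(0)\sigma$ as $N_*\to\infty$. Theorem 1 also shows that $\lambda_t=c_1/(12f(0)LM_t)$ has

$$
\frac{c_1}{36f(0)\mathbb E|X|}\le h_t\le c_1,
$$

so (14) applies to it.

**Corollary 2.** *The price of omitting warmup stays bounded as $N_*\to\infty$ if and only if the noise has finite variance. For every integrable noise law, a schedule proportional to $1/M_t$ attains the optimal accuracy $O_f(1/T)$.*

For tail index $2/3<\alpha<2$, we have $0<\gamma<1$ and $\kappa_t\asymp\min(t,N_*)^{-\gamma}$ for $t\le T$. Summing gives $S(T_0)\asymp T\min(1,T_0/N_*)^\gamma$. The linear warmup $\lambda_t=c_fL^{-1}N_*^\gamma\min(1,t/N_*)$ has $h_t\le c_1$ for small $c_f$, and $\sum_th_t\asymp T$.

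**Corollary 3.** *For tail index $2/3<\alpha<2$, with constants depending on $\mu$ and $f$,*

$$
\mathcal E(T_0)\asymp\frac1T\max\Big(1,\frac{N_*}{T_0}\Big)^{1/\alpha-1/2}.
$$

*When $T\ge N$, the optimal rate therefore requires a warmup of order at least $1/(1-\beta)$ steps. Linear warmup of that length attains it.*

For Cauchy noise and $N\ge T$, the best non-increasing schedule has accuracy of order $T^{-1/2}$. Warmup improves this to $T^{-1}$.

## 7 Concluding Remark

A bounded update variance does not make Adam stable. Stability is set by the gain, which falls during the first $1/(1-\beta)$ steps when the noise is heavy-tailed. Warmup compensates for this fall, and in our model no non-increasing schedule can replace it.

The results assume additive, symmetric, independent noise, and the polynomial conditions on the dimension are far from practical sizes. We report no experiments. Real networks also have other reasons for warmup: Kosson et al. (2024) find that it helps even sign-based optimizers, which keep no second-moment estimate.

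*Implications.* **Measuring the schedule.** Let $\widehat M_t$ be the average over $i$ of $|g_{t,i}|/|(g_{1,i},\dots,g_{t,i})|_t$ on one run. For $t\ge2$, replacing $g$ by $\xi$ changes term $i$ by at most $2\sqrt t\,G\delta/R_{t,i}$. By (3) and (4),

$$
\mathbb E|\widehat M_t-M_t|\le d^{-1/2}+12f(0)\sqrt t\,G\delta .
$$

The schedule of Corollary 2 can thus be estimated, up to its overall scale, from the histograms of a single run. **Frozen starts.** L. Liu et al. (2020) repaired a failing transformer run by first accumulating the second moment for 2000 steps with the parameters frozen. This leaves the curvature unchanged, but under heavy tails it lowers the gain, so their observation is consistent with the mechanism proved here.

## References

- F. Alimisis, R. Islamov, A. Lucchi (2025). Why do we need warm-up? A theoretical perspective. arXiv:2510.03164.
- C. Cartis, N. Gould, P. Toint (2010). On the complexity of steepest descent, Newton's and regularized Newton's methods for nonconvex unconstrained optimization problems. *SIAM J. Optim.* 20.
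- J. Cohen et al. (2022). Adaptive gradient methods at the edge of stability. arXiv:2207.14484.
- P. Erdős (1945). On a lemma of Littlewood and Offord. *Bull. Amer. Math. Soc.* 51.
- W. Feller (1971). *An Introduction to Probability Theory and Its Applications*, Vol. II, 2nd ed.
- J. Gilmer et al. (2022). A loss curvature perspective on training instabilities of deep learning models. *ICLR*.
- D. S. Kalra, M. Barkeshli (2024). Why warmup the learning rate? Underlying mechanisms and improvements. arXiv:2406.09405.
- D. Kingma, J. Ba (2015). Adam: A method for stochastic optimization. *ICLR*.
- A. Kosson, B. Messmer, M. Jaggi (2024). Analyzing & reducing the need for learning rate warmup in GPT training. arXiv:2410.23922.
- L. Liu et al. (2020). On the variance of the adaptive learning rate and beyond. *ICLR*.
- Y. Liu et al. (2025). Theoretical analysis on how learning rate warmup accelerates convergence. arXiv:2509.07972.
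- J. Ma, D. Yarats (2021). On the adequacy of untuned warmup for adaptive optimization. *AAAI*; arXiv:1910.04209.
- S. Malladi et al. (2022). On the SDEs and scaling rules for adaptive gradient algorithms. arXiv:2205.10287.
- A. Marshall, F. Proschan (1965). An inequality for convex functions involving majorization. *J. Math. Anal. Appl.* 12.
- A. Riabinin et al. (2026). Where does warm-up come from? Adaptive scheduling for norm-constrained optimizers. arXiv:2602.05813.
- U. Şimşekli, L. Sagun, M. Gürbüzbalaban (2019). A tail-index analysis of stochastic gradient noise in deep neural networks. *ICML*.
- J. Zhang et al. (2020). Why are adaptive methods good for attention models? *NeurIPS*.
- Zhang Zhiyi, Liu Ziyin (2021). On the distributional properties of adaptive gradients. *UAI*; arXiv:2105.07222.
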